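\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\def\bfm#1{\boldsymbol{#1}}
\def\E{\operatorname{\mathbf E}\nolimits}

\begin{document}

\begin{center}
{\large\bf A Counting Proof of the Zero-Rate Reliability Formula\\
for a BSC with Noiseless Feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
{\bf Abstract}--
We give a short proof of Burnashev's theorem that the zero-rate reliability of
a binary symmetric channel with crossover probability $0<p<1/2$, noiseless
feedback and fixed block length is $-\ln\lambda$, where
$\lambda=p^{1/3}q^{2/3}+p^{2/3}q^{1/3}$ and $q=1-p$. The converse is one
induction based on Pascal's rule. It shows that every strategy of length $n$ for
three equiprobable messages errs with probability at least
$\frac13(p/q)^{1/3}\lambda^n$. This corrects the factor $\frac12$ in front of
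$\lambda^n$ in the original statement, which is false in general. The equality
case of the induction gives the exact optimal error probability for three
messages.
\end{quotation}
\begin{quotation}\small
{\it Key words:} reliability function, noiseless feedback, volume bound.
\end{quotation}

\section{Introduction and Main Results}

One of $M$ equiprobable messages $\theta_1,\ldots,\theta_M$ is to be sent in $n$
uses of the channel ${\rm BSC}(p)$ with noiseless feedback. Throughout,
$$
0<p<1/2,\qquad q=1-p,\qquad z=p/q<1.
$$
A \emph{strategy} specifies an input $x_i(\bfm y^{t-1})\in\{0,1\}$ for each
message $\theta_i$ and each block of past outputs
$\bfm y^{t-1}=(y_1,\ldots,y_{t-1})$, $t=1,\ldots,n$. If
$y_t\ne x_i(\bfm y^{t-1})$, we say, following Berlekamp \cite{Ber}, that
$\theta_i$ gets a \emph{negative vote}. With $d_i(\bfm y)$ denoting the number of
such votes along $\bfm y\in\{0,1\}^n$, we have
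\begin{equation}\label{lik}
P(\bfm y|\theta_i)=q^nz^{d_i(\bfm y)}.
\end{equation}
The best decoder therefore picks a message with the fewest votes. Let
$P_{\rm e}(M,n,p)$ be its average error probability, minimized over all
strategies. Randomization cannot lower this minimum, since one may condition on
the random choices.

The error exponents for $K$ messages, for a rate $R>0$, and for zero rate are
$$
F_K(p)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(K,n,p)},\qquad
F(R,p)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(\lceil e^{Rn}\rceil,n,p)},
$$
and $F(0,p)=\lim_{R\downarrow0}F(R,p)$. Put
\begin{equation}\label{lam}
\lambda=p^{1/3}q^{2/3}+p^{2/3}q^{1/3}=qz^{1/3}(1+z^{1/3}),\qquad
F_{\rm fb}(p)=-\ln\lambda .
\end{equation}

The achievability of $F_{\rm fb}(p)$ is classical \cite{Ber,Zig70,Bur88}. We use
it in the following form, and include a proof to keep the paper self-contained.

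\medskip
{\bf Proposition.} {\it For all $M\ge2$, $n\ge1$ and real $\rho\ge1$,}
\begin{equation}\label{ach}
P_{\rm e}(M,n,p)\le(M-1)^\rho\,\lambda^n
\exp\Bigl\{\frac{n\ln^2z}{18\rho}\Bigr\}.
\end{equation}

The difficulty lies in the converse $F_3(p)\le F_{\rm fb}(p)$. It was asserted in
\cite{Ber} and taken up again in \cite{Zig78}. Burnashev \cite{Bur22} reports
that neither argument is a valid proof, and the converse is his main theorem.
His route has three stages. He first identifies an optimal strategy, then
describes its decoder by an infinite Markov chain, and finally counts closed
paths in that chain. More recently, the preprint \cite{Zong} has described the
feedback reliability function of general finite channels; for channels with
positive transition probabilities the answer is given through a deterministic
game. We use neither work. Our argument applies directly to an arbitrary
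strategy, so none of the three stages is needed.

\medskip
{\bf Theorem 1.} {\it For all $0<p<1/2$ and $n\ge1$,
\begin{equation}\label{main}
P_{\rm e}(3,n,p)\ge\frac13\Bigl(\frac pq\Bigr)^{1/3}
\bigl(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\bigr)^n .
\end{equation}
Moreover,}
\begin{equation}\label{expo}
F_3(p)=F_4(p)=\ldots=F(0,p)=F_{\rm fb}(p).
\end{equation}

{\it Remark 1}. Theorem 1 of \cite{Bur22} states the bound as
$P_{\rm e}(3,n,p)\ge\frac12\lambda^n$, and its proof ends with
$\frac13\lambda^n$. The factor in \eqref{main} is different because no positive
absolute constant is valid for all $n$ and $p$. Indeed, the code $\{00,01,10\}$
gives $P_{\rm e}(3,2,p)\le1-q^2\le2p$, while $\lambda^2\ge p^{2/3}q^{4/3}$. Hence
$$
P_{\rm e}(3,2,p)/\lambda^2\le2p^{1/3}q^{-4/3},
$$
which is below $0.21$ at $p=10^{-3}$. Thus a factor of order $p^{1/3}$ is
unavoidable in a bound that holds for all $n$. The correction does not affect
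the exponent.

\medskip
The proof of Theorem 1 also leads to the exact value of $P_{\rm e}(3,n,p)$. For
integers $k\ge0$ and $r$, let
$$
V_k(r)=\sum_{j\le r}\binom kj,
$$
where $\binom kj=0$ unless $0\le j\le k$. Call a strategy for three messages
\emph{separating} if at every step it assigns different inputs to the two most
probable messages, ties in the ranking being broken in any way. An example is the
rule ``the most probable message against the other two'', whose optimality is the
subject of \cite[Theorem~2]{Bur22}.

\medskip
{\bf Theorem 2.} {\it For three equiprobable messages, $0<p<1/2$ and $n\ge1$,
every separating strategy is optimal, and}
\begin{equation}\label{exact}
P_{\rm e}(3,n,p)=\frac{q^n(1-z)}3\Biggl[\,\sum_{0\le r<n/2}z^rV_n(3r+1-n)
+\sum_{r\ge n/2}z^r\bigl(3V_n(r)-2^n\bigr)\Biggr].
\end{equation}

{\it Remark 2}. Formula \eqref{exact} implies (see Appendix) that for each fixed
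$p$
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{P_{\rm e}(3,n,p)}{\lambda^n}
=\frac{z^{-1/3}+1+z^{1/3}}9 .
\end{equation}
Letting $p\to1/2$ shows that $\frac13$ in \eqref{main} cannot be replaced by a
larger absolute constant. The limit always exceeds $\frac13$, so the bound
$\frac13\lambda^n$ does hold for fixed $p$ and all large $n$. The bound
$\frac12\lambda^n$ can fail even then: at $p=1/9$ the limit is $7/18$.

\medskip
Section 2 contains the proof of the Proposition. The counting lemma, which is the
new ingredient, is in \S\,3, and Theorem 1 is deduced from it in \S\,4. Theorem 2
is proved in \S\,5 and is not needed for Theorem 1.

\section{Proof of Proposition}

No novelty is claimed here. We follow the moment method of
\cite{Zig70,Bur88} (see also \cite{NZ}), with a balanced partition of the kind
used in \cite{NJW}.

Let $\eta=2/(3\rho)$, and give $\theta_j$ the weight $w_j=z^{\eta d_j}$, where
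$d_j$ is its current number of negative votes. At each step, divide the messages
into two groups whose total weights are as close as possible. One group is
assigned the input $0$ and the other the input $1$.

Suppose that $\theta_i$ is sent, and put $U=\sum_{j\ne i}w_j/w_i$. The group of
$\theta_i$ outweighs the other group by at most $w_i$, since otherwise moving
$\theta_i$ would improve the balance. So the other group contributes a fraction
$\gamma\in[1/2,1]$ of $U$. Given the past, the next step multiplies $U^\rho$ on
average by
$$
g(\gamma)=q(1-\gamma+\gamma z^{\eta})^\rho+p(1-\gamma+\gamma z^{-\eta})^\rho .
$$
The function $g$ is convex, $g(1)=\lambda$, and by $\cosh u\le e^{u^2/2}$,
$$
g(1/2)=\lambda\cosh^\rho\Bigl(\frac{\eta\ln z}2\Bigr)
\le\lambda\exp\Bigl\{\frac{\ln^2z}{18\rho}\Bigr\}.
$$
The last expression therefore bounds $g$ on $[1/2,1]$. Initially $U=M-1$, and a
decoding error requires $U\ge1$ after step $n$. Markov's inequality for $U^\rho$
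gives \eqref{ach}. $\triangle$

\section{Overlap of three balls}

Pascal's rule and the symmetry of binomial coefficients give, for every
integer~$r$,
\begin{align}
V_{k-1}(r)+V_{k-1}(r-1)&=V_k(r),&&k\ge1,\label{pascal}\\
V_k(r)+V_k(k-1-r)&=2^k,&&k\ge0.\label{symm}
\end{align}

Take any strategy of length $k\ge0$ for three messages and any integers
$r_1,r_2,r_3$, possibly negative. Define the \emph{balls} $A_i$ and their
\emph{overlap} $\Delta$ by
$$
A_i=\{\bfm y\in\{0,1\}^k:\ d_i(\bfm y)\le r_i\},\qquad
\Delta=|A_1|+|A_2|+|A_3|-|A_1\cup A_2\cup A_3|\ge0 .
$$
Such adaptive balls are standard in the theory of search with lies; see, e.g.,
\cite{EPY}. For a fixed message, output blocks are in bijection with noise
blocks, so $|A_i|=V_k(r_i)$. This gives Berlekamp's volume bound \cite{Ber} in the
form
\begin{equation}\label{vol}
\Delta\ge V_k(r_1)+V_k(r_2)+V_k(r_3)-2^k,
\end{equation}
with equality when the balls cover $\{0,1\}^k$.

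\medskip
{\bf Lemma.} {\it If $r_i+r_j\le k-1$ for all $i\ne j$, then every strategy of
length $k$ satisfies}
$$
\Delta\ge V_k(J),\qquad J=r_1+r_2+r_3+1-k .
$$

{\it Proof}. We use induction on $k$.

1. Suppose that some pair sum equals $k-1$, say $r_1+r_2=k-1$. Then $J=r_3$, and
$V_k(r_1)+V_k(r_2)=2^k$ by \eqref{symm}. So the claim is exactly \eqref{vol}.

2. Suppose that all three pair sums are at most $k-2$. Adding them gives
$J\le k/2-2$. If $k=0$, then $V_k(J)=0$ and there is nothing to prove. If
$k\ge1$, split $\{0,1\}^k$ according to the first output. Then $\Delta$ is the sum
of the overlaps of two strategies of length $k-1$, in each of which $r_i$ is
lowered by one if $\theta_i$ has just got a negative vote. Both satisfy the
hypothesis of the lemma. If the output $0$ votes against $v$ messages, then the
output $1$ votes against the other $3-v$, and so
$$
\Delta\ge V_{k-1}(J+1-v)+V_{k-1}(J-2+v).
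$$
For $v=1,2$ the right-hand side equals $V_k(J)$ by \eqref{pascal}. For $v=0,3$ it
equals $V_k(J)+\binom{k-1}{J+1}-\binom{k-1}{J-1}$, which is at least $V_k(J)$
because $J+1\le(k-1)/2$. $\triangle$

\medskip
{\it Remark 3}. The closest precursor of the lemma is Berlekamp's proof that a
feedback code with three messages cannot correct a fraction of errors above $1/3$
(see \cite{Ber}, or \cite[Appendix A.2]{GGZ}). There an adversary first sides with
the majority of the three inputs and then plays two messages against each other.
That argument produces one ambiguous output block, whereas the lemma counts such
blocks, with multiplicity.

\section{Proof of Theorem 1}

Fix any strategy of length $n$, and let $\Delta(r)$ be the overlap of its three
balls of common radius $r$. We claim that
\begin{equation}\label{all}
\Delta(r)\ge V_n(3r+1-n),\qquad r=0,1,2,\ldots
\end{equation}
For $r<n/2$ this is the Lemma. For $r\ge n/2$, formulas \eqref{vol} and
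\eqref{symm} give
$$
\Delta(r)\ge V_n(r)+\sum_{j=n-r}^{r}\binom nj
\ge V_n(r)+\sum_{j=r+1}^{3r+1-n}\binom nj=V_n(3r+1-n),
$$
since both sums have $2r+1-n$ terms and the first consists of the central, hence
largest, coefficients.

Let $P_{\rm e}$ be the error probability of the strategy under the best decoder.
By \eqref{lik} and the identity $z^d=(1-z)\sum_{r\ge d}z^r$,
\begin{equation}\label{layer}
3P_{\rm e}=q^n\sum_{\bfm y}\Bigl(\sum_{i=1}^3z^{d_i(\bfm y)}
-z^{\min_id_i(\bfm y)}\Bigr)=q^n(1-z)\sum_{r\ge0}z^r\Delta(r).
\end{equation}
Now substitute \eqref{all}. The coefficient $\binom nj$ occurs in $V_n(3r+1-n)$
exactly when $r\ge\lfloor(n+j+1)/3\rfloor$. Therefore, by \eqref{lam},
\begin{equation}\label{final}
3P_{\rm e}\ge q^n\sum_{j=0}^n\binom njz^{\lfloor(n+j+1)/3\rfloor}
\ge q^nz^{(n+1)/3}(1+z^{1/3})^n=z^{1/3}\lambda^n .
\end{equation}
This proves \eqref{main}.

For $M\ge3$ we have $P_{\rm e}(M,n,p)\ge P_{\rm e}(3,n,p)$, as is seen by keeping
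only the three messages with the smallest conditional error probabilities. So
\eqref{main} gives $F_K(p)\le F_{\rm fb}(p)$ for $K\ge3$ and
$F(R,p)\le F_{\rm fb}(p)$ for $R>0$. In the other direction, \eqref{ach} gives
$$
F_K(p)\ge F_{\rm fb}(p)-\frac{\ln^2z}{18\rho},\qquad
F(R,p)\ge F_{\rm fb}(p)-\rho R-\frac{\ln^2z}{18\rho}.
$$
Letting $R\to0$ and then $\rho\to\infty$, we obtain \eqref{expo}. $\triangle$

\section{Proof of Theorem 2}

By the Lemma and \eqref{vol}, every strategy satisfies
\begin{equation}\label{two}
\Delta(r)\ge
\begin{cases}
V_n(3r+1-n),& 0\le r<n/2,\\
3V_n(r)-2^n,& r\ge n/2.
\end{cases}
\end{equation}
In view of \eqref{layer}, it is enough to show that a separating strategy turns
\eqref{two} into an equality for every $r$.

Fix $r$. When $k$ steps remain, let $r_i$ be $r$ minus the number of votes cast so
far against $\theta_i$, and put
$$
\sigma=\max_{i\ne j}(r_i+r_j)-k .
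$$
The maximum is attained by the two most probable messages, and exactly one of them
gets the next negative vote. Hence $\sigma$ never decreases. If $\sigma\ge-1$ at
some moment, then every continuation ends with $r_i+r_j\ge-1$ for some pair, and
so with some $r_i\ge0$. In other words, the three balls of the remaining strategy
cover $\{0,1\}^k$, and \eqref{vol} is an equality.

This settles $r\ge n/2$, where $\sigma\ge0$ from the start. For $r<n/2$, follow
the induction in the Lemma. In case 1 we have $\sigma=-1$, so equality holds. In
case 2 with $k=0$, at most one radius is nonnegative, so $\Delta=0=V_0(J)$. In
case 2 with $k\ge1$, a separating strategy has $v\in\{1,2\}$, so equality passes
from $k-1$ to $k$ by \eqref{pascal}. $\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of formula (\ref{limit}).} Let
$S_n=q^n\sum_j\binom njz^{\lfloor(n+j+1)/3\rfloor}$, as in \eqref{final}. By
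Theorem 2, the difference $3P_{\rm e}(3,n,p)-S_n$ comes only from the terms of
\eqref{layer} with $r\ge n/2$. Since $\Delta(r)\le2^{n+1}$,
$$
0\le3P_{\rm e}(3,n,p)-S_n\le2^{n+1}q^nz^{n/2}=2(2\sqrt{pq}\,)^n .
$$
This is $o(\lambda^n)$, because $\lambda>2\sqrt{pq}$ by the inequality between
the arithmetic and geometric means.

Put $s=z^{1/3}$, and let $\xi$ be binomial with parameters $n$ and $s/(1+s)$. Then
$$
S_n/\lambda^n=\E s^{\,3\lfloor(n+\xi+1)/3\rfloor-(n+\xi)} .
$$
The exponent of $s$ is $0$, $-1$ or $1$ according as $n+\xi\equiv0$, $1$ or
$2\pmod3$. For a primitive cube root of unity $\omega$ we have
$|\E\omega^\xi|=|(1+\omega s)/(1+s)|^n\to0$, so the probability of each residue
tends to $1/3$. Hence $S_n/\lambda^n\to(s^{-1}+1+s)/3$, which gives
\eqref{limit}. $\triangle$

\end{document}
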